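\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Circumnavigation of a Stationary Source Using Distance Measurements:\\
A Short Proof of Exponential Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose an agent that knows its own position must orbit a stationary source
of which it can sense only the distance. Shames, Dasgupta, Fidan and Anderson
gave an estimator and a control law for this task. They proved exponential
convergence when the measurements are exact, the agent does not start at its
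own estimate of the source, and the periodic skew symmetric matrix in the law
meets a spanning condition. This paper gives a short, self-contained proof of
their theorem. No direction can stay orthogonal to the estimator's regressor
forever, so every nonzero error eventually shrinks, and compactness turns
this into exponential decay. The proof uses no invariance principle and no
theorem on persistent excitation. The constants are uniform in the initial
time and over compact sets of admissible initial states, but are not
explicit. We also determine exactly which transition times make those
authors' three-dimensional design meet the spanning condition.
\end{abstract}

\section{Introduction}
An agent sent to monitor an emitter often knows how far away the emitter is,
but not in which direction. To circle it, the agent must infer its location
from the way the distance changes, while steering by the estimate it is still
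forming. Shames, Dasgupta, Fidan and Anderson \cite{SDFA09} solved this
problem for a stationary source by coupling the estimator of \cite{DFDA} to a
periodic control law. Their main result is that the closed loop converges
exponentially, under a spanning condition on the law, whenever the agent and
its estimate start at different points.

Several later papers treat related problems. The journal version
\cite{SDFA12} allows the source to drift slowly.\footnote{We have not been
able to consult the proofs in \cite{SDFA12}. Detailed comparisons are
therefore with \cite{SDFA09}, and we claim no priority over \cite{SDFA12} for
individual lemmas.} A different range-only controller, for a vehicle without
position information, is analysed in \cite{Cao}. A discrete time scheme for
distance-based docking is shown to converge in \cite{Nguyen}, by LaSalle's
principle.

The proof in \cite{SDFA09} has five stages. LaSalle's principle gives
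asymptotic convergence. A perturbation estimate then shows that the agent's
velocity is persistently exciting (p.e.). A result of \cite{DFDA} carries this
property through a filter to the regressor $V$. Anderson's theorem \cite{And}
gives exponential stability of the unforced estimator. Finally, a cascade
argument absorbs the filter transient.

We replace these stages by two steps. First, the estimate always moves
parallel to $V$. If a direction stayed orthogonal to $V$, both the agent and
its estimate would be frozen in that direction, which the control law forbids.
Second, this qualitative fact holds along \emph{every} trajectory in a compact
invariant set. An open cover therefore yields one time interval over which all
errors contract by one factor. Asymptotic convergence and the p.e.\ property
of $V$ then follow as consequences. Beyond elementary analysis, we need only
existence, uniqueness and continuous dependence for ordinary differential
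equations.

The error equations and the quadratic form used below come from
\cite{SDFA09}, and are derived again here. The first step is related to the
identification of the invariant set in \cite[Appendix A]{SDFA09}, which
concerns only trajectories on which the estimate has stopped and the agent is
at the prescribed distance from it. The compactness device in the second step
is classical. It underlies Fenichel's uniformity lemma \cite{Fen}, and a
version for linear systems with a p.e.\ gain appears in
\cite[Lemma 10]{CCLS}. Our contribution is to apply it to the closed loop and
its error equation together, so that no excitation estimate is needed.

Sections \ref{sec:problem} and \ref{sec:algo} recall the problem and the
algorithm. Section \ref{sec:analysis} derives the error equations and bounds
the state, and Section \ref{sec:exp} proves the theorem. Section \ref{sec:A},
on which that proof does not depend, verifies the spanning condition for the
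designs of \cite{SDFA09}. Section \ref{sec:end} concludes.

\section{Problem Statement}\label{sec:problem}
Throughout, $\|\cdot\|$ is the Euclidean norm. The dimension $n\ge2$ is
arbitrary; the cases in \cite{SDFA09} are $n=2,3$.

\begin{problem}
A source rests at an unknown point $x\in\mathbb R^n$, and a radius $d>0$ is
given. An agent observes its own position $y(t)$ and the distance
\begin{equation}\label{D}
D(t)=\|y(t)-x\|.
\end{equation}
Using these data alone, form an estimate $\hat x(t)$ that tends to $x$, and
steer the agent onto an orbit of radius $d$ about $x$.
\end{problem}

\section{The Algorithm}\label{sec:algo}
Fix gains $\alpha,\gamma>0$ and write $\hat D=\|y-\hat x\|$. The algorithm of
\cite{SDFA09} consists of three filters,
\begin{align}
\eta&=\dot z_1=-\alpha z_1+\tfrac12D^2,\label{z1}\\
m&=\dot z_2=-\alpha z_2+\tfrac12\|y\|^2,\label{z2}\\
V&=\dot z_3=-\alpha z_3+y,\label{z3}
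\end{align}
an estimator,
\begin{equation}\label{est}
\dot{\hat x}=-\gamma V\,(\eta-m+V^\top\hat x),
\end{equation}
and a control law,
\begin{equation}\label{law}
\dot y=\dot{\hat x}+\big[A(t)+(d^2-\hat D^2)I\big](y-\hat x).
\end{equation}
The $n\times n$ matrix $A(t)$ is subject to the following conditions.

\begin{assumption}\label{ass}
(i) $A$ is continuous, skew symmetric, and periodic with period $T>0$.

(ii) There are $T_1,\alpha_1>0$ such that every solution of
\begin{equation}\label{orbit}
\dot y^*=A(t)y^*
\end{equation}
satisfies, for all $t\ge0$,
\begin{equation}\label{span}
\int_t^{t+T_1}\dot y^*(\tau)\dot y^*(\tau)^\top d\tau
\ \ge\ \alpha_1\|y^*(t)\|^2I .
\end{equation}
\end{assumption}

This is Assumption 3.1 of \cite{SDFA09}, with differentiability relaxed to
continuity and the upper bound on the integral omitted.

The state of the closed loop (\ref{D})--(\ref{law}) is
$X=(\hat x,y,z_1,z_2,z_3)$. We call a state \emph{admissible} if $\hat D>0$.
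The target set is
\[
\begin{split}
\mathcal S_I=\big\{X:\ &\hat x=x,\quad \|y-x\|=d,\\
&z_1-z_2+z_3^\top x=\|x\|^2/(2\alpha)\big\}.
\end{split}
\]

We use the following standard facts \cite[Ch.~I]{Hale} about a continuous
vector field that is locally Lipschitz in the state. Solutions exist locally
and are unique. They continue for as long as they remain in a compact set.
They are jointly continuous in time, initial time and initial state.

\section{Analysis}\label{sec:analysis}
Consider a solution that starts from an admissible state at a time
$t_0\ge0$. The first two lemmas hold on its forward interval of existence,
which the third shows to be $[t_0,\infty)$. We start with the motion of the
agent relative to its estimate.

\begin{lemma}\label{lem:polar}
Under Assumption \ref{ass}(i), $y-\hat x=\hat Du$, where $u$ is a solution of
(\ref{orbit}) with $\|u\|\equiv1$, and
\begin{equation}\label{radial}
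\dot{\hat D}=(d^2-\hat D^2)\hat D .
\end{equation}
The radius $\hat D$ stays positive and tends monotonically to $d$, with
\begin{equation}\label{radius}
\hat D(t)^{-2}-d^{-2}=\big(\hat D(t_0)^{-2}-d^{-2}\big)e^{-2d^2(t-t_0)} .
\end{equation}
\end{lemma}
\begin{proof}
By (\ref{law}), $r=y-\hat x$ obeys $\dot r=Ar+(d^2-\|r\|^2)r$. Let $u$ solve
(\ref{orbit}) with $u(t_0)=r(t_0)/\hat D(t_0)$. Skew symmetry gives
$\|u\|\equiv1$. Formula (\ref{radius}) defines a positive solution of
(\ref{radial}), and its product with $u$ solves the same initial value problem
as $r$.
\end{proof}

We turn to the estimator. Put $\tilde x=\hat x-x$ and $p=\eta-m+V^\top x$.
With the signal $V(t)$ produced by the closed loop, form the linear system
\begin{equation}\label{lin}
\dot\zeta=-\gamma V(V^\top\zeta+q),\qquad \dot q=-\alpha q
\end{equation}
in the unknown $\xi=(\zeta,q)\in\mathbb R^n\times\mathbb R$. This is system
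(V.4) of \cite{SDFA09}. Let
\[
L(\xi)=\|\zeta\|^2+\frac{\gamma}{2\alpha}\,q^2 .
\]

\begin{lemma}\label{lem:error}
The pair $(\tilde x,p)$ solves (\ref{lin}). Along every solution of
(\ref{lin}),
\begin{equation}\label{Ldot}
\dot L=-\gamma(V^\top\zeta)^2-\gamma(V^\top\zeta+q)^2\le0 .
\end{equation}
\end{lemma}
\begin{proof}
Since $D^2-\|y\|^2+2y^\top x=\|x\|^2$, the filters give
\begin{equation}\label{p}
p=\tfrac12\|x\|^2-\alpha(z_1-z_2+z_3^\top x).
\end{equation}
Differentiating yields $\dot p=-\alpha p$, and (\ref{est}) reads
$\dot{\tilde x}=-\gamma V(V^\top\tilde x+p)$. Finally,
$\dot L=-2\gamma(V^\top\zeta)(V^\top\zeta+q)-\gamma q^2$, which is
(\ref{Ldot}).
\end{proof}

Together these lemmas confine the state.

\begin{lemma}\label{lem:compact}
Under Assumption \ref{ass}(i), every compact set $\mathcal C$ of admissible
states lies in a compact set $K$ of admissible states with the following
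property. Each solution that starts in $K$, at any time, exists and remains in
$K$ for all later times.
\end{lemma}
\begin{proof}
Choose $R\ge\max\{d,1/d\}$ so large that
\[
1/R\le\hat D\le R,\qquad L(\tilde x,p)\le R^2
\]
on $\mathcal C$. By Lemmas \ref{lem:polar} and \ref{lem:error} these
inequalities persist along solutions. They imply $\|\tilde x\|\le R$ and
$\|y-x\|\le2R$, so they bound the filter inputs $\frac12D^2$,
$\frac12\|y\|^2$ and $y$ in norm by $\alpha N$, for some $N$. Enlarge $N$ so
that $\|z_i\|\le N$ on $\mathcal C$ for $i=1,2,3$. These three inequalities
persist as well, because
\[
\|z_i(t)\|\le e^{-\alpha(t-t_0)}N+\big(1-e^{-\alpha(t-t_0)}\big)N=N.
\]
Let $K$ be defined by the bounds on $\hat D$, $L$ and the $z_i$.
\end{proof}

\section{Exponential Convergence and Persistent Excitation}\label{sec:exp}
The only property of the regressor that we need is the following.

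\begin{lemma}\label{lem:key}
Let Assumption \ref{ass} hold and let $X(t_0)$ be admissible. If a constant
vector $\theta$ satisfies $\theta^\top V(t)=0$ for all $t\ge t_0$, then
$\theta=0$.
\end{lemma}
\begin{proof}
By (\ref{z3}) and (\ref{est}), both $\dot z_3$ and $\dot{\hat x}$ are scalar
multiples of $V$. So $\theta^\top z_3$ and $\theta^\top\hat x$ are constant,
and hence so is
\[
\theta^\top(V+\alpha z_3-\hat x)=\theta^\top(y-\hat x)=\hat D\,\theta^\top u .
\]
Differentiate, use (\ref{radial}), and divide by $\hat D$. This gives
\[
\theta^\top\dot u=(\hat D^2-d^2)\,\theta^\top u\to0\qquad(t\to\infty).
\]
Applying (\ref{span}) to $u$, we get
$\alpha_1\|\theta\|^2\le\int_t^{t+T_1}(\theta^\top\dot u)^2d\tau\to0$.
\end{proof}

Uniformity comes from the covering argument of Dini's theorem.

\begin{lemma}\label{lem:cover}
Let $f_1\le f_2\le\cdots$ be continuous real functions on a compact set $P$.
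If at each point some $f_k$ is positive, then there are $k$ and $\mu\in(0,1)$
with $f_k\ge\mu$ on all of $P$.
\end{lemma}
\begin{proof}
The open sets $\{f_k>0\}$ increase and cover $P$, so one of them equals $P$.
That $f_k$ has a positive minimum.
\end{proof}

We can now prove the main result. Part (a) gives Theorem 5.2 of
\cite{SDFA09}. The bound on $X$ and part (b) give Theorem 4.1 and Remark 4.1
there, with an exponential rate.

\begin{theorem}\label{thm:main}
Consider (\ref{D})--(\ref{law}) under Assumption \ref{ass}, and let
$\mathcal C$ be a compact set of states on which $\hat D>0$. There are
$M,\lambda>0$ such that, for every $t_0\ge0$ and $X(t_0)\in\mathcal C$, the
solution exists on $[t_0,\infty)$, obeys $\|X(t)\|\le M$, and has the
following properties.
\begin{itemize}
\item[(a)] System (\ref{lin}) is exponentially stable: each of its solutions
satisfies
\[
\|\xi(t)\|\le Me^{-\lambda(t-s)}\|\xi(s)\|,\qquad t\ge s\ge t_0 .
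\]
\item[(b)] There is a solution $y^*$ of (\ref{orbit}) with $\|y^*\|\equiv d$
such that each of
\[
\|\hat x-x\|,\quad\|y-x-y^*\|,\quad|D-d|,\quad
\operatorname{dist}(X,\mathcal S_I)
\]
is at most $Me^{-\lambda(t-t_0)}$ for all $t\ge t_0$.
\end{itemize}
\end{theorem}
\begin{proof}
Lemma \ref{lem:compact} gives existence, boundedness and an invariant compact
set $K\supset\mathcal C$.

(a) Consider the compact set
\[
P=[0,T]\times K\times\{\xi:L(\xi)=1\}.
\]
For $(s,X_0,\xi_0)\in P$, solve the closed loop together with (\ref{lin}),
starting from $X(s)=X_0$ and $\xi(s)=\xi_0$. Put
\[
f_k(s,X_0,\xi_0)=1-L(\xi(s+k)),\qquad k=1,2,\dots
\]
The joint vector field is continuous in $t$ and polynomial in $(X,\xi)$, so
each $f_k$ is continuous. By (\ref{Ldot}), $0\le f_1\le f_2\le\cdots$.

Suppose all the $f_k$ vanish at some point of $P$. Then $L$ is constant on
$[s,\infty)$, and (\ref{Ldot}) gives $V^\top\zeta\equiv0$ and $q\equiv0$. By
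(\ref{lin}), $\zeta$ is constant, so $\zeta=0$ by Lemma \ref{lem:key}. This
contradicts $L=1$.

Lemma \ref{lem:cover} now supplies $k$ and $\mu\in(0,1)$ such that
\begin{equation}\label{contract}
L(\xi(s+k))\le(1-\mu)\,L(\xi(s))
\end{equation}
for all initial data in $P$. Linearity of (\ref{lin}) removes the restriction
$L(\xi(s))=1$, and periodicity removes the restriction $s\in[0,T]$. A
trajectory from $\mathcal C$ stays in $K$, so along it (\ref{contract}) holds
for every $s\ge t_0$. Define $\lambda$ by $e^{-2\lambda k}=1-\mu$. Iterating
(\ref{contract}), and using that $L$ does not increase, we obtain
\[
L(\xi(t))\le(1-\mu)^{-1}e^{-2\lambda(t-s)}L(\xi(s)).
\]
As $\sqrt L$ is a norm, this proves (a).

(b) By (a) and Lemma \ref{lem:error}, $\tilde x$ and $p$ decay exponentially.
By (\ref{radius}) and the bounds defining $K$, so does $\hat D-d$. In each
case the constants are uniform over $t_0$ and $\mathcal C$. Take $y^*=d\,u$.
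Then
\[
y-x-y^*=\tilde x+(\hat D-d)u,
\]
and $|D-d|\le\|y-x-y^*\|$. By (\ref{p}), the point
\[
(x,\ x+y^*,\ z_1+p/\alpha,\ z_2,\ z_3)
\]
lies in $\mathcal S_I$. Subtracting it from $X$ leaves
$(\tilde x,\,y-x-y^*,\,-p/\alpha,\,0,\,0)$. So (b) holds after enlarging $M$
and replacing $\lambda$ by $\min\{\lambda,2d^2\}$.
\end{proof}

Persistent excitation of $V$, which is Theorem 5.1 of \cite{SDFA09}, was not
needed. It follows from the same two lemmas.

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:main} there are
$T_3,\alpha_3,\alpha_4>0$, uniform over $t_0$ and $\mathcal C$, such that
\[
\alpha_3I\le\int_t^{t+T_3}VV^\top d\tau\le\alpha_4I,\qquad t\ge t_0 .
\]
\end{corollary}
\begin{proof}
On $[0,T]\times K\times\{\theta:\|\theta\|=1\}$, let
$f_k(s,X_0,\theta)=\int_s^{s+k}(\theta^\top V)^2d\tau$, where $X(s)=X_0$.
Lemmas \ref{lem:key} and \ref{lem:cover} give $f_k\ge\mu$ for some $k$ and
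$\mu>0$. Periodicity and the invariance of $K$ yield the lower bound with
$T_3=k$. The upper bound holds because $V$ is bounded on $K$.
\end{proof}

\begin{remark}
No bound on the agent's motion was assumed. If $A$ has a bounded derivative,
then $y$, $\dot y$ and $\ddot y$ are bounded, being polynomials in $X$, $A$
and $\dot A$. This is the finite force constraint of \cite{SDFA09}.
\end{remark}

\section{Choosing $A(t)$}\label{sec:A}
To apply the theorem one needs matrices that satisfy (\ref{span}). Lemma
\ref{lem:cover} reduces this to a geometric test.

\begin{lemma}\label{lem:test}
Let Assumption \ref{ass}(i) hold. Then (ii) fails if and only if there are a
unit vector $\theta$, a unit norm solution $y^*$ of (\ref{orbit}), and
$s\ge0$ such that $\theta^\top y^*$ is constant on $[s,\infty)$.
\end{lemma}
\begin{proof}
Such a triple violates (\ref{span}). If there is none, apply Lemma
\ref{lem:cover} to $f_k=\int_s^{s+k}(\theta^\top\dot y^*)^2d\tau$, as a
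function of $s\in[0,T]$ and the unit vectors $y^*(s)$ and $\theta$. Scaling
and periodicity give (\ref{span}) with $T_1=k$ and $\alpha_1=\mu$.
\end{proof}

For $n=2$, take $A=aE$ with $a\ne0$ and
$E=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Unit norm
solutions run repeatedly around the unit circle, which lies in no line. So
Assumption \ref{ass} holds.

For $n=3$, the design of \cite{SDFA09} alternates between
\[
B=0\oplus(bE),\qquad C=(cE)\oplus0,\qquad b,c\ne0 .
\]
These generate rotations about the coordinate vectors $e_1$ and $e_3$
respectively. Fix a transition time $\rho>0$ and a continuous
$g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. Each period opens with a
\emph{$B$-phase}, in which $A=h(t)B$. Measuring $t$ from the start of the
phase, and writing $\ell=\pi/|b|$,
\[
h(t)=\begin{cases}
g(t/\rho),&0\le t\le\rho,\\
1,&\rho\le t\le\rho+\ell,\\
1-g\big((t-\rho-\ell)/\rho\big),&\rho+\ell\le t\le2\rho+\ell .
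\end{cases}
\]
The period closes with a \emph{$C$-phase}, defined in the same way from $C$
and $c$. Theorem 6.1 of \cite{SDFA09} states that (\ref{span}) holds for all
sufficiently small $\rho$. The test gives the exact range.

\begin{theorem}
This $A(t)$ satisfies Assumption \ref{ass} if and only if neither $b\rho$ nor
$c\rho$ lies in $\pi\mathbb Z$. In particular, it does so for
$0<\rho<\pi/\max\{|b|,|c|\}$.
\end{theorem}
\begin{proof}
Condition (i) is clear. The integral of $h$ is $\ell+\rho$, so a $B$-phase
rotates space about $e_1$ through an angle of size $\pi+|b|\rho$. Likewise a
$C$-phase rotates it about $e_3$ through $\pi+|c|\rho$.

Suppose (ii) fails, and take $\theta,y^*,s$ from Lemma \ref{lem:test}. In a
$B$-phase that begins after time $s$, either $y^*$ rests at $\pm e_1$, or it
traces a circular arc whose tangents span $e_1^\perp$. The latter forces
$\theta=\pm e_1$. So if $\theta\ne\pm e_1$, then $y^*=\pm e_1$ in all these
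phases. A $C$-phase between two of them carries $e_1$ to $\pm e_1$, whence
$c\rho\in\pi\mathbb Z$. If instead $\theta=\pm e_1$, then $\theta\ne\pm e_3$,
and exchanging the roles of the phases gives $b\rho\in\pi\mathbb Z$.

Conversely, if $c\rho\in\pi\mathbb Z$, the solution with $y^*(0)=e_1$ stays in
$e_3^\perp$. If $b\rho\in\pi\mathbb Z$, the solution with $y^*(0)=e_3$ stays
in $e_1^\perp$. In either case (ii) fails.
\end{proof}

\section{Future Work and Concluding Remarks}\label{sec:end}
For a stationary source, an admissible initial state and a matrix satisfying
Assumption \ref{ass}, exponential convergence of the algorithm of
\cite{SDFA09} follows from compactness and the fact that no direction stays
orthogonal to the regressor. Like the original proof, this one gives no
numerical value for the rate. It would be useful to know how the best rate
depends on $\alpha$, $\gamma$ and $A$, and whether the argument adapts to an
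agent moving at constant speed or to several agents.

\begin{thebibliography}{9}
\bibitem{SDFA09}
I.~Shames, S.~Dasgupta, B.~Fidan, and B.~D.~O. Anderson, ``Circumnavigation
using distance measurements (extended version),'' arXiv:0905.4305, 2009.

\bibitem{DFDA}
S.~H. Dandach, B.~Fidan, S.~Dasgupta, and B.~D.~O. Anderson, ``A continuous
time linear adaptive source localization algorithm, robust to persistent
drift,'' \emph{Systems \& Control Letters}, vol.~58, pp.~7--16, 2009.

\bibitem{SDFA12}
I.~Shames, S.~Dasgupta, B.~Fidan, and B.~D.~O. Anderson, ``Circumnavigation
using distance measurements under slow drift,'' \emph{IEEE Transactions on
Automatic Control}, vol.~57, no.~4, pp.~889--903, 2012.

\bibitem{Cao}
Y.~Cao, ``UAV circumnavigating an unknown target under a GPS-denied
environment with range-only measurements,'' arXiv:1404.3221, 2014.

\bibitem{Nguyen}
T.-M. Nguyen \emph{et al.}, ``An integrated localization-navigation scheme for
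distance-based docking of UAVs,'' arXiv:1807.01865, 2018.

\bibitem{And}
B.~D.~O. Anderson, ``Exponential stability of linear equations arising in
adaptive identification,'' \emph{IEEE Transactions on Automatic Control},
vol.~22, 1977.

\bibitem{Fen}
N.~Fenichel, ``Persistence and smoothness of invariant manifolds for flows,''
\emph{Indiana University Mathematics Journal}, vol.~21, pp.~193--226, 1971.

\bibitem{CCLS}
A.~Chaillet, Y.~Chitour, A.~Lor\'{\i}a, and M.~Sigalotti, ``Uniform
stabilization for linear systems with persistency of excitation: the neutrally
stable and the double integrator cases,'' \emph{Mathematics of Control,
Signals, and Systems}, vol.~20, 2008. Numbering as in arXiv:math/0702687.

\bibitem{Hale}
J.~K. Hale, \emph{Ordinary Differential Equations}, 2nd ed. Krieger, 1980.
\end{thebibliography}

\end{document}
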